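# Lossy Functions and the Limits of the Equivalence between Secret Sharing and Symmetric Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Hayashi related non-perfect secret sharing (NSS) to symmetric private information retrieval (SPIR) under information-theoretic security. They deduced that SPIR with $n$ servers, $r$ responses and $t$ colluders has capacity $(r-t)/n$. We determine when these results survive computational user secrecy. We consider one-round protocols for a fixed number of files, with polynomial-size circuits for queries and answers, unrestricted decoders, and secrecy against every single server. The answer depends on one constant $\theta\in[0,1]$, the infimum of the fraction of entropy that a lossy function keeps in its lossy mode.

1. With statistical server secrecy, the capacity is at most $(r-\theta t)/n$. It equals $(r-t)/n$ for all thresholds if and only if $\theta=1$.
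2. If pseudorandom generators exist, then for each access structure the computational capacities of NSS and SPIR coincide if and only if $\theta=0$.
3. For two files, no collusion and no server secrecy, the capacity is exactly $r^2/(n(r+\theta))$.
4. With a random oracle, ideal trapdoor permutations and query-bounded adversaries, NSS has capacity $r/n$, while SPIR with statistical server secrecy still has capacity $(r-t)/n$. The two can therefore differ by a factor of $n$.

## I. Introduction

### A. Secret Sharing and SPIR under Computational Security

In NSS, authorized sets of shares determine a secret and forbidden sets hide it. In SPIR [2], authorized sets of servers deliver one file, forbidden sets do not learn its index, and the user learns nothing about the other files.

Song and Hayashi [1] converted every SPIR protocol into an NSS protocol of the same rate, and gave the reverse conversion for linear protocols. For threshold structures, both capacities are thus $(r-t)/n$. The information-theoretic capacity is also known for threshold retrieval without server secrecy [3], and for arbitrary collusion patterns when all servers respond [4], [5].

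A natural way to improve these rates is to require secrecy only against efficient adversaries. For secret sharing, a pseudorandom generator then raises the rate to that of an erasure code, which is $r/n$ for thresholds [6], [7]. For retrieval, one-way functions greatly shorten the queries [8], and algebraic assumptions give download rate approaching one even with a single server [9]. See [10] for download rates in the related setting of homomorphic secret sharing. We ask which cryptography is necessary to exceed the capacity in [1], and whether NSS and SPIR remain equivalent.

The closest earlier lower bounds concern one server. Nontrivial single-server retrieval implies oblivious transfer [11], and it faces black-box limits from trapdoor permutations [12]. Liu and Vaikuntanathan [13] broke its one-round version with an oracle for statistical zero knowledge by comparing entropies. Hemenway and Ostrovsky [14] built lossy functions from oblivious transfer with long messages. With several servers, constant rate requires no assumption at all, so a lower bound has to locate the exact rate at which assumptions become necessary. We know of no earlier result that does so.

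### B. Main Results

A lossy function [15] has two indistinguishable kinds of keys, one preserving the input and one destroying part of it. Let $\theta$ be the infimum of the ratio between the output entropies in the two modes (Definition 4). Thus $\theta=1$ means that no constant fraction of entropy can be lost undetectably, and $\theta=0$ means that almost all of it can.

All results concern one-round protocols with a fixed number of files, and every single server is assumed to be forbidden.

Our first result is a lower bound on the download in terms of $\theta$, for every such access structure. Our second result is a construction from lossy functions. Together they show that the SPIR converse of [1] survives for all access structures exactly when $\theta=1$. They also show that, given pseudorandom generators, the capacities of NSS and SPIR agree exactly when $\theta=0$. For two files and thresholds with $t=1$, the bounds without server secrecy match for every value of $\theta$.

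Our third result is an unconditional separation in an ideal model containing a random oracle and trapdoor permutations. Table I summarizes the threshold case.

**Table I. Threshold capacities, with statistical server secrecy for SPIR**

| Setting | NSS | SPIR |
|---|---|---|
| Information-theoretic [1] | $(r-t)/n$ | $(r-t)/n$ |
| Ideal model | $r/n$ | $(r-t)/n$ |
| Pseudorandom generators exist, $\theta>0$ | $r/n$ | at most $(r-\theta t)/n$ |
| Pseudorandom generators exist, $\theta=0$ | $r/n$ | $r/n$ |

As in [1], correctness is measured with the maximum likelihood decoder. Our converses therefore also cover efficient decoders. The construction from general lossy functions uses exhaustive decoding, whereas the optimal threshold protocols in the ideal model decode efficiently.

The decisional Diffie–Hellman assumption implies $\theta=0$ [15]. Our lower bounds thus identify the primitive that a better rate requires. They do not assert that this primitive fails to exist.

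### C. Basic Idea

In [1], a forbidden set sees the same distribution of queries whichever file is requested. Hence the entropy of its answers does not depend on the request. This step fails under computational secrecy, because entropy may be hard to estimate.

However, the queries of a forbidden set are the key of an efficient function from the database to its answers. If changing the request changes the entropy of the answers, this function is lossy. The entropy can therefore fall by at most a factor $\theta$.

In secret sharing, the input to the dealer changes only through the secret, and a pseudorandom pad hides it. No lossy function arises. This difference causes the separation.

### D. Organization

Section II gives the definitions and Section III states the results. Sections IV, V and VI prove the converse, the achievability and the separation. Section VII gives examples and Section VIII concludes. The Appendix proves a lemma on lossy functions.

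*Notations.* Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $X_{\mathcal I}=(X_i)_{i\in\mathcal I}$. Objects are indexed by a security parameter $\lambda$. *Efficient* means computed by a non-uniform family of circuits of size polynomial in $\lambda$. We write $\approx_c$ when all efficient distinguishers have negligible advantage.

## II. Formal Definitions

### A. Access Structures

An access structure consists of disjoint families $\mathfrak A,\mathfrak B\subset2^{[n]}$, closed upward and downward respectively. Throughout, $[n]\in\mathfrak A$ and every singleton belongs to $\mathfrak B$. The structure and the number of files $f\ge2$ do not depend on $\lambda$.

For $1\le t<r\le n$, the $(r,t,n)$ threshold structure authorizes the sets of size at least $r$ and forbids those of size at most $t$.

**Definition 1.** The *dispersal rate* $C_{\rm disp}$ is defined by
$$
\frac1{C_{\rm disp}}=\min\Big\{\sum_{j=1}^n w_j\ :\ w\ge0,\ \sum_{j\in\mathcal A}w_j\ge1\text{ for all }\mathcal A\in\mathfrak A\Big\}.\tag{1}
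$$
The *covering number* $\sigma$ is the least number such that every minimal $\mathcal A\in\mathfrak A$ has a random forbidden subset containing each $j\in\mathcal A$ with probability at least $1/\sigma$.

We have $1<\sigma\le n$. For thresholds, $C_{\rm disp}=r/n$ and $\sigma=r/t$.

Choose a rational optimum $w$ of (1) with common denominator $b$. The *dispersal code* is a Reed–Solomon code of dimension $b$ and length $b/C_{\rm disp}$ over a large binary extension field, with $bw_j$ coordinates assigned to party $j$. Every authorized set can decode it.

### B. Computational SPIR

**Definition 2.** The files $M_1,\ldots,M_f\in\{0,1\}^{\ell}$, the user's coins $R$ and the servers' seed $U$ are independent uniform bit strings, where $\ell\to\infty$ with $\lambda$. To request file $k$, the user efficiently computes queries $Q_1,\ldots,Q_n$ from $(k,R)$. Server $j$ efficiently computes its answer $D_j\in\{0,1\}^{d_j}$ from $(Q_j,M,U)$. The rate is $\liminf_\lambda\ell/\sum_jd_j$.

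We write $H_k$ and $I_k$ for entropy and mutual information under request $k$, **conditioned on $R$**. Two conditions are always required.

- **Correctness:** for all $k$ and $\mathcal A\in\mathfrak A$, the maximum likelihood decoder recovers $M_k$ from $(R,D_{\mathcal A})$ with negligible error probability.
- **User secrecy:** for each $\mathcal B\in\mathfrak B$, the distributions of $Q_{\mathcal B}$ under any two requests are computationally indistinguishable.

We distinguish two forms of **server secrecy**, each required for all $k$.

- *Statistical:* $I_k(M_{[f]\setminus\{k\}};D\mid M_k)$ is negligible.
- *Computational:* $(R,M,D)\approx_c(R,M',D)$, where $M'$ is obtained from $M$ by resampling all files except $M_k$.

The suprema of the rates with statistical, computational and no server secrecy are denoted by $C_f^{\rm st}$, $C_f^{\rm co}$ and $C_f^{\rm pir}$.

Pinsker's inequality gives $C_f^{\rm st}\le C_f^{\rm co}\le C_f^{\rm pir}$. We use the following known protocols, all with zero error and perfect user secrecy.

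**Proposition 1** ([1, Corollary 5 and Section VII-B], [3, Theorem 2]).

(a) Every access structure has a protocol for one-bit files with perfect server secrecy.

(b) The threshold structure has a protocol with perfect server secrecy and rate $(r-t)/n$.

(c) Without server secrecy, it has a protocol of rate $\frac rn\big(\sum_{i=0}^{f-1}(t/r)^i\big)^{-1}$.

Part (a) is the conversion of [1] applied to replicated additive sharing over $\mathbb F_2$. Parts (b) and (c) work over all sufficiently large fields. These protocols have constant size, so repeating them $\lambda$ times gives protocols in the sense of Definition 2. Their coins can be sampled from bits with negligible statistical error.

### C. Computational NSS

**Definition 3.** A computational NSS protocol is an efficient randomized map from a uniform secret $L\in\{0,1\}^{\ell}$, where $\ell\to\infty$, to shares $S_1,\ldots,S_n$ of fixed lengths. Authorized sets must recover $L$ with negligible error. For $\mathcal B\in\mathfrak B$, we require $(L,S_{\mathcal B})\approx_c(L',S_{\mathcal B})$, where $L'$ is an independent secret. The rate is the lower limit of $\ell$ divided by the total share length, and its supremum is $C_{\rm NSS}$.

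The *information-theoretic capacity* $\bar C$ is the supremum of all $\rho$ with the following property. For every $\varepsilon>0$, some NSS protocol, not necessarily efficient, has rate at least $\rho$, error at most $\varepsilon$, and $I(L;S_{\mathcal B})\le\varepsilon H(L)$ for all $\mathcal B\in\mathfrak B$.

For thresholds, $\bar C=(r-t)/n$. Ramp schemes attain this rate. Conversely, for $\mathcal B\subset\mathcal A$, the shares in $\mathcal A\setminus\mathcal B$ have total length at least $I(L;S_{\mathcal A})-I(L;S_{\mathcal B})$. Fano's inequality and averaging over $|\mathcal A|=r$, $|\mathcal B|=t$ give the bound.

We say that *pseudorandom generators (PRGs) exist* if a $\lambda$-bit seed can be efficiently expanded to a pseudorandom string of any polynomial length.

**Proposition 2** ([6], [7]). If PRGs exist, then $C_{\rm NSS}=C_{\rm disp}$.

*Proof.* Each authorized set holds at least $\ell-o(\ell)$ bits, so (1) gives the upper bound. For the lower bound, take $\ell/\lambda\to\infty$ and mask the secret with a PRG output. Distribute the result by the dispersal code, and share the seed with perfect secrecy at a cost of $O(\lambda)$ bits. ∎

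### D. Lossy Functions and the Ideal Model

**Definition 4.** A *two-mode function* consists of efficiently samplable keys $W_0\approx_cW_1$ and an efficient function $F(w,x)$ with fixed input and output lengths. For an independent uniform input $X$, put
$$
h_b=H(F(W_b,X)\mid W_b),\qquad b\in\{0,1\}.
$$
The *lossiness constant* is
$$
\theta=\inf\ \limsup_{\lambda\to\infty}\frac{h_0}{h_1},
$$
where the infimum is over all two-mode functions with $h_1\ge1$ for large $\lambda$.

The identity function shows that $\theta\le1$. A lossy function in the sense of [15], with $s$-bit inputs and at most $2^{\vartheta s}$ outputs in its lossy mode, shows that $\theta\le\vartheta$. Lemma 2 below is an average-case converse. Black-box limits on amplifying relative lossiness are studied in [16].

The definitions so far constitute the *plain model*.

**Definition 5.** In the *ideal model*, an oracle $O$ consists of a uniformly random function $\chi:\{0,1\}^{2\lambda}\to\{0,1\}$ and uniformly random permutations $\pi_*$ and $\pi_y$ of $\{0,1\}^\lambda$, for $y\in\{0,1\}^\lambda$. All are independent. The oracle answers forward queries to each of them, and trapdoor queries
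$$
(z,x)\longmapsto\big(y,\pi_y^{-1}(x)\big),\qquad y=\pi_*(z).
$$
Circuits are fixed before $O$ is drawn and may query it. Distinguishers have unlimited computation but make polynomially many queries. Decoders may read all of $O$. Probabilities include the choice of $O$, and all entropies are conditioned on $O$.

Here $z$ is the trapdoor for the public key $y$. PRGs exist in this model. Indeed, $(\chi(z,1),\chi(z,2),\ldots)$ looks uniform unless the distinguisher queries $\chi$ with the seed $z$.

## III. Main Results

### A. Converse

**Theorem 1.** In either model, the following hold for every access structure.

(a) $C_f^{\rm st}\le C_{\rm disp}\,(1-\theta/\sigma)$.

(b) $C_f^{\rm pir}\le C_{\rm disp}\big(\sum_{i=0}^{f-1}(\theta/\sigma)^i\big)^{-1}$.

(c) If $\theta=1$, then $C_f^{\rm st}\le\bar C$ and $\limsup_{f\to\infty}C_f^{\rm pir}\le\bar C$.

For thresholds, (a) reads $C_f^{\rm st}\le(r-\theta t)/n$. Computational user secrecy can therefore add at most $(1-\theta)t/n$ to the capacity in [1].

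### B. Achievability

**Theorem 2.** In the plain model, the following hold.

(a) For every access structure,
$$
C_f^{\rm pir}\ge\frac{C_{\rm disp}}{1+(f-1)\theta},\qquad
C_f^{\rm st}\ge\frac{(1-\theta)\,C_{\rm disp}}{1+(f-1)\theta}.
$$

(b) For the $(r,1,n)$ threshold structure,
$$
C_f^{\rm pir}\ge\frac rn\cdot\frac1{1+(f-1)\theta/r}.
$$

(c) If PRGs exist, then $C_f^{\rm co}=C_f^{\rm pir}$. This part also holds in the ideal model.

### C. When the Equivalence Survives

The next three corollaries concern the plain model.

**Corollary 1.** Suppose that PRGs exist. For any one access structure and any $f\ge2$, the following are equivalent:

(a) $C_f^{\rm st}=C_{\rm NSS}$;

(b) $C_f^{\rm pir}=C_{\rm NSS}$;

(c) $\theta=0$.

*Proof.* Proposition 2 and Theorem 1(b) give $C_f^{\rm st}\le C_f^{\rm pir}\le C_{\rm NSS}/(1+\theta/\sigma)$. Hence (a) implies (b), and (b) implies (c). Theorem 2(a) shows that (c) implies (a). ∎

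In particular, equality of the capacities for one access structure forces equality for all of them.

**Corollary 2.** For any $f\ge2$, the following are equivalent:

(a) $C_f^{\rm st}\le\bar C$ for every access structure;

(b) $C_f^{\rm st}=(r-t)/n$ for every threshold structure;

(c) $\theta=1$.

*Proof.* Theorem 1(c) shows that (c) implies (a), and Proposition 1(b) shows that (a) implies (b). Suppose $\theta<1$. For the $(n,n-1,n)$ structure, Theorem 2(a) gives a positive lower bound independent of $n$. It exceeds $1/n$ for large $n$, so (b) fails. ∎

Theorems 1(b) and 2(b) match for two files.

**Corollary 3.** For the $(r,1,n)$ threshold structure,
$$
C_2^{\rm pir}=\frac{r^2}{n(r+\theta)}.
$$
If PRGs exist, $C_2^{\rm co}$ has the same value.

### D. Separation in the Ideal Model

**Theorem 3.** In the ideal model, every access structure satisfies $C_f^{\rm st}\le\bar C$ and $C_f^{\rm pir}<C_{\rm NSS}=C_{\rm disp}$. For thresholds,
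$$
C_{\rm NSS}=\frac rn,\qquad
C_f^{\rm st}=\frac{r-t}{n},\qquad
C_f^{\rm co}=C_f^{\rm pir}=\frac{r-t}{n}\cdot\frac1{1-(t/r)^f}.
$$

Thus, even when both secrecy conditions are computational, these primitives improve the rate of [1] only by the factor $1/(1-(t/r)^f)$.

## IV. Proof of the Converse

The argument is the same in both models. Fix a protocol of positive rate, so that $\sum_jd_j\le c\ell$ for some constant $c$ and all large $\lambda$. The following lemma replaces perfect user secrecy. It extends the entropy comparison of [13] to coalitions and makes it multiplicative.

**Lemma 1.** There is an infinite set $\Lambda$ of security parameters along which
$$
H_k(D_{\mathcal B}\mid M_{\mathcal I})\ge\theta\,H_{k'}(D_{\mathcal B}\mid M_{\mathcal I})-o(\ell)\tag{2}
$$
for all $\mathcal B\in\mathfrak B$, $\mathcal I\subset[f]$ and $k,k'\in[f]$.

*Proof.* Otherwise there is $\varepsilon>0$ such that, for every large $\lambda$, some tuple $(\mathcal B,\mathcal I,k,k')$ satisfies
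$$
H_k(D_{\mathcal B}\mid M_{\mathcal I})\le\theta H_{k'}(D_{\mathcal B}\mid M_{\mathcal I})-\varepsilon\ell.\tag{3}
$$
Choose one such tuple for each $\lambda$.

Define a two-mode function with key $(Q_{\mathcal B},M_{\mathcal I})$, input $(M_{[f]\setminus\mathcal I},U)$ and output $D_{\mathcal B}$. Mode 0 uses request $k$, and mode 1 uses request $k'$. There are only constantly many tuples, so user secrecy implies that the keys are indistinguishable.

The coins $R$ affect $D_{\mathcal B}$ only through $Q_{\mathcal B}$. Hence the two entropies in (3) are $h_0$ and $h_1$. Now (3) gives $\varepsilon\ell\le h_1\le c\ell$ and $h_0/h_1\le\theta-\varepsilon/c$. This contradicts the definition of $\theta$. ∎

*Proof of Theorem 1.* Since the rate is a lower limit, we may work along $\Lambda$. Fix a minimal $\mathcal A\in\mathfrak A$, and let $\mathcal B\subset\mathcal A$ be the random forbidden set of Definition 1. Shearer's inequality gives
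$$
\mathbb E_{\mathcal B}H_k(D_{\mathcal B}\mid M_{\mathcal I})\ge\sigma^{-1}H_k(D_{\mathcal A}\mid M_{\mathcal I}).\tag{4}
$$
Correctness and Fano's inequality give
$$
I_k(M_k;D_{\mathcal A}\mid M_{\mathcal I})=\ell-o(\ell)\qquad(k\notin\mathcal I).\tag{5}
$$

**(a)** Put $u_k=H_k(D_{\mathcal A})$. For $k\ne k'$, statistical server secrecy and independence of the files make $I_{k'}(M_k;D_{\mathcal B})$ negligible. Applying (5), (2), this fact and (4) in turn, we obtain
$$
\begin{aligned}
u_k&\ge\ell+\mathbb E_{\mathcal B}H_k(D_{\mathcal B}\mid M_k)-o(\ell)\\
&\ge\ell+\theta\,\mathbb E_{\mathcal B}H_{k'}(D_{\mathcal B}\mid M_k)-o(\ell)\\
&\ge\ell+\theta\,\mathbb E_{\mathcal B}H_{k'}(D_{\mathcal B})-o(\ell)\\
&\ge\ell+(\theta/\sigma)u_{k'}-o(\ell).
\end{aligned}
$$
Adding the cases $(k,k')=(1,2)$ and $(2,1)$ yields
$$
\sum_{j\in\mathcal A}d_j\ge\frac{u_1+u_2}2\ge\frac{\ell}{1-\theta/\sigma}-o(\ell).
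$$
This holds for every minimal authorized set, so (1) proves (a).

**(b)** We follow the recursion of [3]. Put $v_k=H_k(D_{\mathcal A}\mid M_{[k-1]})$. For $k<f$, relations (5), (2) and (4) give
$$
v_k\ge\ell+\mathbb E_{\mathcal B}H_k(D_{\mathcal B}\mid M_{[k]})-o(\ell)\ge\ell+(\theta/\sigma)v_{k+1}-o(\ell).
$$
Also $v_f\ge\ell-o(\ell)$. Therefore
$$
\sum_{j\in\mathcal A}d_j\ge v_1\ge\ell\sum_{i=0}^{f-1}(\theta/\sigma)^i-o(\ell),
$$
and (1) proves (b).

**(c)** Suppose the rate exceeds $\rho>0$. When $\theta=1$, applying (2) in both directions gives
$$
I_k(M_i;D_{\mathcal B})=I_{k'}(M_i;D_{\mathcal B})+o(\ell)\qquad(\mathcal B\in\mathfrak B).
$$
With statistical server secrecy, it follows that $I_1(M_1;D_{\mathcal B})=o(\ell)$, and we take $k=1$.

Without server secrecy, independence of the files gives
$$
\sum_kI_k(M_k;D_{\mathcal B})=\sum_kI_1(M_k;D_{\mathcal B})+o(\ell)\le H_1(D_{\mathcal B})+o(\ell)\le\ell/\rho+o(\ell).
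$$
In this case, take $k$ with $\sum_{\mathcal B}I_k(M_k;D_{\mathcal B})\le\big(2^n/(\rho f)+o(1)\big)\ell$.

For each value of $R$, add the decoding errors of all authorized sets to the leakages about $M_k$ of all forbidden sets, the latter divided by $\ell$. Fix a value of $R$ for which this sum is at most its mean. In the ideal model, fix the pair $(R,O)$ instead.

As in [1], a dealer now places the secret in $M_k$ and uses the answers as shares. The other files and $U$ serve as its randomness. This NSS protocol has rate at least $\rho$. Its errors and normalized leakages are $o(1)$ in the first case, and at most $2^n/(\rho f)+o(1)$ in the second. Both claims follow from the definition of $\bar C$. ∎

## V. Proof of Achievability

We first turn an entropy gap into a function with operational guarantees. The proof is in the Appendix.

**Lemma 2.** In the plain model, let $\theta<\vartheta\le2$. There are a two-mode function $G$ with input length $s\ge\lambda$ and a negligible function $\nu$ with the following properties for large $\lambda$.

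(i) For each fixed $x$, the probability that $G(W_1,x')=G(W_1,x)$ for some $x'\ne x$ is at most $\nu$.

(ii) Each key $w$ has a set $\mathcal Y_w$ of size at most $2^{\vartheta s}$ such that, for each fixed $x$, $\Pr[G(W_0,x)\notin\mathcal Y_{W_0}]\le\nu$.

(iii) Each key $w$ has a distribution $P_w$ with the following property. If $X$ is uniform on a fixed set of at least $2^{\vartheta s}$ inputs, the total variation distance between $G(w,X)$ and $P_w$, averaged over $w\sim W_0$, is at most $\nu$.

### A. The Basic Protocol

Hashing the outputs of one injective and several lossy functions is an idea from somewhere statistically binding hashing [17]. We combine it with Slepian–Wolf coding and the alignment of undesired files used in [3]. The responding servers then share the cost of each lossy output.

**Protocol 1.** Let $1\le r\le n$, where $n=r=1$ is allowed. Identify $\{0,1\}^s$ with $\mathbb F_{2^s}$, and fix distinct field elements $\zeta_1,\ldots,\zeta_n$. Regard file $i$ as a polynomial $\varphi_i$ of degree less than $r$, so that $\ell=rs$. Put
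$$
d=\big\lceil s+(f-1)\vartheta s/r+\sqrt s\,\big\rceil.
$$

- **Query.** The user samples keys $W^{(i)}$, in mode 1 for $i=k$ and in mode 0 otherwise. It also samples uniform field elements $Z_i$, and uniform binary matrices $\mathsf J_j$ with $d$ rows. All choices are independent. Set $Z_{j,k}=Z_k+\zeta_j$, and $Z_{j,i}=Z_i$ for $i\ne k$. Server $j$ receives $\mathsf J_j$ and $(W^{(i)},Z_{j,i})_{i\in[f]}$.
- **Answer.** Server $j$ computes $Y_{j,i}=G(W^{(i)},\varphi_i(Z_{j,i}))$ and returns $D_j=\mathsf J_jY_j$, where $Y_j=(Y_{j,1},\ldots,Y_{j,f})$.

*Proof of Theorem 2(b).* The points seen by one server are independent and uniform under every request. Changing the request changes the modes of two keys. User secrecy follows by a hybrid argument.

For correctness, fix the files and a set $\mathcal A$ of $r$ servers. Call $(y_j)_{j\in\mathcal A}$ a *candidate* if each $y_{j,k}$ lies in the image of $G(W^{(k)},\cdot)$ and, for each $i\ne k$, all $y_{j,i}$ equal one element of $\mathcal Y_{W^{(i)}}$. There are at most $2^{rs+(f-1)\vartheta s}$ candidates. By (ii), the true tuple is a candidate except with probability $f\nu$.

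The decoder searches for a candidate consistent with the answers. There are two kinds of wrong candidates.

- A candidate that is wrong in a component $i\ne k$ differs from the true tuple at all $r$ servers. It is consistent with probability $2^{-rd}$. Some such candidate survives with probability at most $2^{-r\sqrt s}$.
- Any other wrong candidate differs at some server $j$, and only in component $k$. There are at most $2^s$ such vectors $y_j$ for each $j$. One of them survives with probability at most $r2^{s-d}\le r2^{-\sqrt s}$.

The decoder thus finds all $Y_{j,k}$ with negligible error. By (i), these determine $r$ distinct evaluations of $\varphi_k$, except with probability $r\nu$. Interpolation recovers the file.

The rate is $\lim rs/(nd)$. Letting $\vartheta\downarrow\theta$ proves the claim. ∎

### B. General Access Structures

*Proof of Theorem 2(a).* Encode each file by the dispersal code, with symbols of $s$ bits. For each coordinate, its server runs an independent copy of Protocol 1 with $n=r=1$ on the $f$ symbols in that coordinate.

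The error bound above holds for every fixed database, so all authorized sets decode. A hybrid argument gives user secrecy even against all servers together. The rate is $C_{\rm disp}/(1+(f-1)\vartheta)$.

For statistical server secrecy, we may assume $\theta<\vartheta<1$, since the claim is trivial when $\theta=1$. Use code symbols of $s-\lceil\vartheta s\rceil$ bits. Before evaluating $G$, the server appends $\lceil\vartheta s\rceil$ fresh random bits to each symbol. This multiplies the rate by $1-\vartheta$.

Define $\widetilde D$ by replacing, in every copy and for every $i\ne k$, the value of $G(W^{(i)},\cdot)$ with an independent sample from $P_{W^{(i)}}$. Given $(R,M_k)$, the variable $\widetilde D$ is independent of the other files.

For each fixed $M$, the padded inputs are independent and uniform on sets of size at least $2^{\vartheta s}$. By (iii), we can therefore couple $D$ and $\widetilde D$, with the same $(R,M)$, so that they differ with negligible probability. Then
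$$
I_k(M_{[f]\setminus\{k\}};D\mid M_k)\le H(D\mid\widetilde D),
$$
which is negligible by Fano's inequality. Let $\vartheta\downarrow\theta$. ∎

### C. Computational Server Secrecy

*Proof of Theorem 2(c).* We use the standard encryption step of [18]. Take a protocol without server secrecy and repeat it independently $\lambda$ times, so that $\ell/\lambda\to\infty$.

The servers share $f$ independent PRG seeds and mask each file with the corresponding output. They run the given protocol on the masked files, which are still uniform. In parallel, they deliver seed $k$ bit by bit using Proposition 1(a). The extra download is $O(\lambda)$. Rate, correctness and user secrecy are preserved.

By perfect server secrecy, the extra answers can be generated from the user's coins and seed $k$ alone. We may then replace the other PRG outputs by uniform strings. After this replacement, the user's view together with $M_k$ is independent of the other files. This proves computational server secrecy. ∎

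## VI. Proof of the Separation

We show that entropy can be estimated with polynomially many oracle queries. Related oracle separations are known for statistical zero knowledge [19] and for lossy functions [20], and learning the frequently queried positions is a standard method. We include a proof of the form needed here, which concerns Shannon entropy and allows trapdoor queries.

We use the spectral gap $2/m$ of the random transposition walk [21]. It says that, for a uniform permutation $\pi$ of $[m]$ and any real function $g$,
$$
\operatorname{Var}g(\pi)\le\frac1{4m}\sum_{a,a'\in[m]}\mathbb E\big(g(\pi)-g(\pi\circ(a\,a'))\big)^2.\tag{6}
$$

**Lemma 3.** In the ideal model, every two-mode function satisfies $|h_1-h_0|=O(1/\lambda)$. Hence $\theta=1$.

*Proof.* A *cell* is one entry in the table of $\chi$ or of a permutation. A forward query reads one cell and a trapdoor query reads two. In both cases, the query and its answer identify the cells and their values. An execution is unchanged if the oracle is modified only at cells it did not read.

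Let $q\ge1$ bound the number of cells read by either key sampler or by one evaluation of $F$. Let $\mu\ge1$ be the output length, and put
$$
\kappa=\mu+3,\qquad N=q^2(\kappa\lambda)^4.
$$
Fix a mode $b$ and sample a key $W$. For this key, let $\psi(O)$ be the entropy of $F^O(W,X)$, and let $p_c$ be the probability over $X$ that this evaluation reads cell $c$. Then $\mathbb E\psi(O)=h_b$ and $\sum_cp_c\le q$.

The binary entropy of $\varepsilon$ is at most $\varepsilon\log(e/\varepsilon)\le3\varepsilon^{3/4}$. Consequently, if $O'$ differs from $O$ only on a set $\mathcal S$ of cells, Fano's inequality gives
$$
|\psi(O)-\psi(O')|\le\kappa\Big(\sum_{c\in\mathcal S}p_c\Big)^{3/4}.\tag{7}
$$

The estimator evaluates $F^O(W,\cdot)$ on $N$ independent uniform inputs. It records the set $T$ of cells read, with their values. It then computes the mean $\widehat\psi$ of $\psi(O')$ over all oracles $O'$ consistent with $T$. This last computation uses no queries.

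Let $V$ be the set of cells read by the key sampler. Let $\Omega$ consist of the sampler's coins, the $N$ inputs, and the cells in $V\cup T$ with their values. Given $\Omega$, the oracle is uniform among those consistent with $V\cup T$. Put $\widetilde\psi=\mathbb E[\psi(O)\mid\Omega]$.

**Step 1: $\psi(O)$ is close to $\widetilde\psi$.** Given $\Omega$, the free cells of $\chi$ and the free parts of the permutations are independent. By the Efron–Stein inequality, the variance of $\psi$ is at most the sum of its expected variances in these components.

By (7), a free cell $c$ of $\chi$ contributes at most $\kappa^2\mathbb E[p_c^{3/2}\mid\Omega]$. For a permutation, use (6), (7) and $(p+p')^{3/2}\le2(p^{3/2}+p'^{3/2})$. These bound its contribution by the sum of the same quantity over its free cells.

Given $O$ and the sampler's coins, a cell $c$ is absent from $T$ with probability $(1-p_c)^N$. Since $\sqrt p\,(1-p)^N\le N^{-1/2}$, we get
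$$
\mathbb E(\psi(O)-\widetilde\psi)^2\le\kappa^2\,\mathbb E\sum_cp_c^{3/2}(1-p_c)^N\le\frac{\kappa^2q}{\sqrt N}=\frac1{\lambda^2}.
$$

**Step 2: $\widetilde\psi$ is close to $\widehat\psi$.** Starting from $O$, release the constraints on $V\setminus T$ one at a time. For a cell of $\chi$, resample its value. For a permutation cell, swap its value with that of a uniformly chosen unconstrained cell of the same table, counting the released cell itself as unconstrained.

Each step leaves the oracle uniform subject to the remaining constraints. Given $\Omega$, the final oracle $O'$ is therefore uniform among those consistent with $T$, and $\mathbb E[\psi(O')\mid\Omega]=\widehat\psi$.

The oracles $O$ and $O'$ differ only on $V\setminus T$ and on at most $q$ swap partners. The first set satisfies
$$
\mathbb E\sum_{c\in V\setminus T}p_c=\mathbb E\sum_{c\in V}p_c(1-p_c)^N\le q/N.
$$
Given $\Omega$, each partner is independent of $O$ and uniform on at least $2^\lambda-(N+1)q$ cells. Their expected total weight is thus at most $q^2/(2^\lambda-(N+1)q)$, which is negligible. By (7) and Jensen's inequality, $\mathbb E|\widetilde\psi-\widehat\psi|=O(1/\lambda)$.

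**Step 3: distinguishing the modes.** The first two steps give $\mathbb E\widehat\psi=h_b+O(1/\lambda)$ in mode $b$. A distinguisher that outputs 1 with probability $\widehat\psi/\mu$ makes polynomially many queries. Its advantage is negligible, so the two means of $\widehat\psi$ differ negligibly. The lemma follows. ∎

*Proof of Theorem 3.* The proof of Proposition 2 applies with the PRG following Definition 5, so $C_{\rm NSS}=C_{\rm disp}$. Lemma 3 and Theorem 1 give all the upper bounds. Proposition 1(b), Proposition 1(c) and Theorem 2(c) attain them for thresholds. ∎

## VII. Examples

### A. Two Servers

Let $(r,t,n)=(2,1,2)$. Any protocol with statistical server secrecy and rate $1/2+\varepsilon$ forces $\theta\le1-2\varepsilon$.

For two files without server secrecy, the capacity in the plain model is $2/(2+\theta)$. The information-theoretic value $2/3$ can thus be exceeded if and only if some two-mode function loses a constant fraction of its entropy.

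### B. All but One Server Collude

Let $(r,t,n)=(n,n-1,n)$. In the ideal model, a secret can be shared with total length $(1+o(1))\ell$. SPIR with statistical server secrecy has capacity $1/n$, already for two files. With computational server secrecy, its capacity tends to $1/n$ as $f\to\infty$.

### C. A Non-Threshold Structure

In [1, Example 1], the only minimal authorized set is $\{2,3\}$, and the maximal forbidden sets are $\{1,2\}$ and $\{3\}$. Here $C_{\rm disp}=1$ and $\sigma=2$, so $C_f^{\rm st}\le1-\theta/2$.

Running the two-server protocol on servers 2 and 3 gives rate $1/2$. In the ideal model, therefore, $C_f^{\rm st}=1/2$ and $C_{\rm NSS}=1$. The bound $1/3$ stated for this example in [1] needs answers of equal length, whereas here server 1 sends nothing.

## VIII. Conclusion

For one-round protocols with unrestricted decoders, the lossiness constant determines whether the results of [1] extend to computational user secrecy. Their SPIR converse survives for all access structures exactly when $\theta=1$. Given PRGs, the equality of the NSS and SPIR capacities survives exactly when $\theta=0$. In the ideal model, the converse holds and the equality fails.

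For $0<\theta<1$, our bounds leave a gap for statistical server secrecy, and in general for more than two files or colluding servers. We also leave open whether Theorem 2 can be achieved with efficient decoding. No claim is made about interactive protocols.

## Appendix: Proof of Lemma 2

We flatten the distribution by repetition, as in [22], and restrict the input by a pairwise independent map. Part (iii) is an instance of the crooked leftover hash argument [23].

Choose $\theta'\in(\theta,\vartheta)$ and a two-mode function $F$ with $h_1\ge1$ and $h_0\le\theta'h_1$ for large $\lambda$. Let $a\ge1$ be its input length. Fix $\delta\in(0,1/4)$ with $\theta'+2\delta\le\vartheta(1-2\delta)$, and set
$$
N=2\lambda a^2,\qquad s=\lfloor(1-2\delta)Nh_1\rfloor\ge\lambda.
$$

A key of $G$ consists of $N$ independent keys $\mathbf w=(w_1,\ldots,w_N)$ of the same mode, and a uniform affine map $E:\mathbb F_2^s\to\mathbb F_2^{Na}$. On input $x$, the function $G$ applies $F(w_i,\cdot)$ to the $i$th block of $E(x)$ and outputs the $N$ results. We abbreviate this output to $G(x)$. The modes are indistinguishable by a hybrid argument.

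Let $P$ be the distribution of the $N$ results on uniform blocks. It depends only on $\mathbf w$, and it is the distribution required in (iii). Given $\mathbf w$, the values $G(x)$ are pairwise independent, each with law $P$.

For fixed $x$ and a random key of mode $b$, the variable $-\log P(G(x))$ is a sum of $N$ independent variables in $[0,a]$, each with mean $h_b$. Hoeffding's inequality gives
$$
\Pr\big[\,|-\log P(G(x))-Nh_b|>\delta Nh_1\big]\le\nu_0:=2e^{-4\delta^2\lambda}.\tag{8}
$$

**(i)** In mode 1, except with probability $\nu_0$, we have $P(G(x))\le2^{-(1-\delta)Nh_1}$. Condition on $\mathbf w$ and on such a value of $G(x)$. By pairwise independence and a union bound, another input has the same output with probability at most
$$
2^{s-(1-\delta)Nh_1}\le2^{-\delta N}.
$$

**(ii)** Put $\mathcal Y=\{y:P(y)\ge2^{-(\theta'+\delta)Nh_1}\}$. The choice of $\delta$ gives
$$
|\mathcal Y|\le2^{(\theta'+\delta)Nh_1}\le2^{\vartheta s-\delta N+2},\tag{9}
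$$
which is at most $2^{\vartheta s}$ for large $\lambda$. In mode 0, (8) gives $\Pr[G(x)\notin\mathcal Y]\le\nu_0$.

**(iii)** Let $|\mathcal X|\ge2^{\vartheta s}$, and let $\widehat P$ be the output distribution of $G$ on a uniform element of $\mathcal X$. Given $\mathbf w$, the variable $\widehat P(y)$ has mean $P(y)$ and variance at most $P(y)/|\mathcal X|$.

By the Cauchy–Schwarz inequality, the outputs in $\mathcal Y$ contribute at most $\sqrt{|\mathcal Y|/|\mathcal X|}$ to the expected value of $\|\widehat P-P\|_1$. The remaining outputs contribute at most $2P(\mathcal Y^c)$. Averaging over mode 0 and using (9), we obtain
$$
\mathbb E\|\widehat P-P\|_1\le2^{1-\delta N/2}+2\nu_0.
$$
All three error bounds are negligible. ∎
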